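# The Blessings of Multiple Treatments and Outcomes without Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatments and outcomes that share an unobserved confounder can serve as proxies for one another. Identification by this route rests on completeness, which asks the proxies to reflect all variation in the confounder. We determine what the data reveal when completeness is dropped, the causal graph is unknown, and the confounder takes values in an arbitrary space. Suppose that each outcome has at most $d$ parent treatments and that the confounder acts through approximately $r$ unknown features. Then no individual effect need be identified. Nevertheless, any two models with the same observed law have the same dose–response functions, up to $\varepsilon$, for all but $O(r(d+\log(1/\varepsilon)))$ treatments. This count does not depend on the numbers of treatments and outcomes, and it is optimal whenever $\varepsilon\lesssim d^{-1/2}$. The smallest attainable $\varepsilon$ has the order of the product of the approximation errors on the treatment and outcome sides. For confounding that is smooth in any bounded reproducing kernel, the count equals the effective dimension of the kernel up to a logarithm. For discrete treatments we also give an estimator whose guarantee is uniform over the strength of the proxies.

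## 1 Introduction

Unobserved confounding is a central obstacle to learning treatment effects from observational data. Proximal causal learning (Miao et al., 2018; Cui et al., 2023) addresses it with two proxies of the confounder, which the analyst has to name in advance.

Wu et al. (2023) observed that a study with multiple treatments and multiple outcomes supplies its own proxies, provided that some edges from treatments to outcomes are missing. They locate the missing edges by hypothesis testing and then apply a proximal estimator. The first step assumes an invertibility condition and the second assumes completeness. These conditions matter in practice: their test has a reported type-I error of 1.00 with the weakest simulated proxy. Completeness is also untestable in general (Canay et al., 2013).

This leaves open how much of the blessing comes from having many treatments and outcomes, and how much from assuming that they are good proxies. We show that multiplicity alone accounts for almost all of it. A confounder of limited complexity can make any chosen effect ambiguous, but it can only do so for a bounded number of treatments at a time.

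The reason is a dimension count. If the other treatments are poor proxies for the way the confounder acts on a given treatment, then that treatment uses a new direction of the confounder. This cannot happen often. Two difficulties arise in turning the count into a statement about causal effects. An effect depends nonlinearly on the latent propensity score, and two competing models may have unrelated confounders and different graphs. We resolve both by constructing bridge functions that are accurate in the two models simultaneously.

**Contributions.**

1. We prove that observationally equivalent models agree to within $\varepsilon$ outside $O(r(d+\log(1/\varepsilon)))$ treatments. This covers all outcomes, continuous doses and joint interventions (Thm. 4.2).
2. We prove that both the count and the attainable accuracy are optimal (Thm. 4.3). On a complete graph with discrete treatments the count is $r/\varepsilon^2$ (Prop. 4.4), so missing edges give an exponential improvement.
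3. We determine the count, up to a logarithm, for every bounded reproducing kernel (Thm. 4.5).
4. We give an estimator with a finite-sample guarantee that involves no measure of proxy strength (Thm. 5.1).

## 2 Related works

**Multiple Treatments or Multiple Outcomes.** Wang & Blei (2019) proposed to exploit conditionally independent treatments, and D'Amour (2019) showed that this structure alone does not identify effects. Miao et al. (2023) and Zhou et al. (2020) obtain identification under further completeness or rank conditions. Adams & Hansen (2024) recover a finite confounder under a separation condition as the number of treatments diverges. Abadie et al. (2024) combine matrix completion with doubly robust estimation in large factor models. Our results hold at every number of treatments and do not require the confounder to be recoverable.

**Multiple Treatments and Multiple Outcomes.** After Wu et al. (2023), Kang et al. (2023) derived joint partial identification regions under factor confounding. Miao (2025) identifies all effects under degree bounds on an unknown graph, starting from a linear model and extending to nonparametric outcomes. Our degree bound is of the same type. Point identification is impossible in our class (Example 3.4), so we determine how many effects can be wrong.

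**Mixtures and Low-Rank Structure.** For a finite confounder, Gordon et al. (2023) identify sparse networks under separation, and Saha et al. (2026) identify effects under linear independence. The closest result in spirit is the splitting theorem of Lovitz & Petrov (2021). It restricts how two finite sums of product tensors can coincide, without Kruskal's rank condition, but it does not cover continuous mixtures. The linear counterpart of our problem is sparse plus low-rank decomposition, where exact recovery relies on incoherence (Chandrasekaran et al., 2011).

**Borrowed Tools.** Lemma A.1 adapts maximum-volume selection (Goreinov & Tyrtyshnikov, 2001; Wojtaszczyk, 2015). Lemma A.2 is in the spirit of Bernoulli factories (Nacu & Peres, 2005). We combine the bridges by the doubly robust formula of Cui et al. (2023). One lower bound uses moment matching, as in Lepski et al. (1999).

## 3 Multiple treatments and multiple outcomes

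**Problem setup & Notations.** We observe treatments $\mathbf A=(A_1,\dots,A_I)$ and outcomes $\mathbf Y=(Y_1,\dots,Y_J)\in[0,1]^J$. The confounder $U$ takes values in an arbitrary measurable space. The dose set of a treatment is either finite, with counting measure, or a compact interval, with a multiple of Lebesgue measure.

Fix an integer $s\ge1$ and $\eta\in(0,1/4]$. Constants $C,c>0$ depend only on $(s,\eta)$ and may change between lines. A *query* is a triple $e=(S,\mathbf a_S,j)$ with $S\subseteq[I]$ and $1\le|S|\le s$. Its answer is
$$\theta_e=\mathbb E[Y_j\mid \mathrm{do}(\mathbf a_S)].$$
The query *avoids* a set $E\subseteq[I]$ if $S\cap E=\emptyset$.

**Assumption 3.1 (Shared confounding).** Given $U$, the treatments are mutually independent, with densities $\pi_{i,a}(u)=p(A_i=a\mid U=u)$. Consistency holds and $Y_j(\mathbf a)\perp\mathbf A\mid U$. The function $f_j(\mathbf a,u)=\mathbb E[Y_j(\mathbf a)\mid U=u]$ depends on $\mathbf a$ only through a set $\mathrm{pa}(j)$ of at most $d$ coordinates. Both $\pi_{i,a}$ and $f_j$ are continuous in the doses.

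The sets $\mathrm{pa}(j)$ are unknown. A treatment may affect any number of outcomes, and the outcomes may be dependent given $(\mathbf A,U)$. For a query $e$, put
$$\pi_e(u)=\prod_{i\in S}\pi_{i,a_i}(u),\qquad \mu_e(u)=\mathbb E[f_j(\mathbf a_S,\mathbf A_{-S},u)\mid U=u].$$
Then $\theta_e=\mathbb E[\mu_e(U)]$.

**Assumption 3.2 (Positivity).** $\eta\le\pi_{i,a}(u)\le1$ for all $i,a,u$.

For continuous doses with bounded densities, the upper bound only normalizes the reference measure.

**Assumption 3.3 (Approximate rank).** There is a subspace $V\subseteq L^2(\mathbb P_U)$ of dimension at most $r$ such that every $\pi_{i,a}$ is within distance $\alpha$ of $V$ and every $\mu_e$ is within distance $\beta$ of $V$.

We take $r,d\ge1$ and $0\le\alpha\le\beta\le1$, and write $\mathcal M(r,d,\alpha,\beta)$ for the class of models satisfying the three assumptions. The choice $\beta=1$ places no restriction on how $U$ affects the outcomes.

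Assumption 3.3 bounds the complexity of the confounding from above and allows arbitrarily weak proxies. It holds in the following cases.

- **Admixture models.** Let $U$ be a vector of ancestry proportions, and let genotype probabilities be polynomials of bounded degree in $U$. Then $\alpha=0$ for a finite $r$.
- **Lipschitz confounding.** Let $U\in[0,1]^\kappa$, and let finitely valued treatments be uniformly Lipschitz in $u$ in total variation, the kind of smoothness assumed by Wu et al. (2023). Piecewise constant approximation gives $\alpha=O(r^{-1/\kappa})$.
- **Kernel models.** These are treated in Sec. 4.3.

Two models are *equivalent* if they give the same law to $(\mathbf A,\mathbf Y)$.

**Example 3.4 (No single effect is identified).** Let all observed variables be independent fair coins. One explanation has no edges, so that every $\theta_e=1/2$. Now pick any pair $(i,j)$, let $U=\pm1$ be a fair sign, and set
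$$\mathbb P(A_i=1\mid U)=\tfrac12+\tfrac U4,\qquad \mathbb P(Y_j=1\mid \mathbf A,U)=\tfrac12+\tfrac U4-\tfrac{2A_i-1}8 .$$
Since $\mathbb E[U\mid A_i]=(2A_i-1)/2$, the observed law is unchanged. Yet $\mathbb E[Y_j\mid\mathrm{do}(A_i=1)]=3/8$. Both models lie in $\mathcal M(2,1,0,0)$.

We therefore ask how many effects one alternative model can change.

**Definition 3.5 (Corruption number).** For a class $\mathcal M$, let $N(\mathcal M,\varepsilon)$ be the least $N\le\infty$ with the following property. For all $I,J$ and all equivalent $M,M'\in\mathcal M$, there is a set $E$ of at most $N$ treatments such that $|\theta_e(M)-\theta_e(M')|\le\varepsilon$ for every query avoiding $E$.

## 4 Identifiability

### 4.1 Identification without completeness

Fix two models $M,M'$ on the same observed variables. Let $P(j)$ be the union of the two parent sets of $Y_j$, so that $|P(j)|\le2d$. Consider products
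$$\pi_e\,\mu_e\prod_{l\in T}\pi_{l,b_l},\qquad e=(S,\mathbf a_S,j),\quad T\cap(S\cup P(j))=\emptyset. \tag{1}$$
In either model, the expectation of (1) is the density at $(\mathbf a_S,\mathbf b_T)$ of the measure $B\mapsto\mathbb E[Y_j1\{\mathbf A_{S\cup T}\in B\}]$. This density is continuous by dominated convergence, so the observed law determines it at every point.

We call a finite linear combination of products (1), with the same coefficients in both models, *observable*. Set
$$C_1=25s(2/\eta)^{s+1},\qquad C_0=10C_1(1+C_1).$$

**Lemma 4.1 (Common bridges).** Let $M,M'\in\mathcal M(r,d,\alpha,\beta)$, not necessarily equivalent, and let $\varepsilon\in(0,1/2]$ satisfy $\varepsilon\ge C_0\alpha\beta$. There is a set $E$ with $|E|\le Cr(d+\log(1/\varepsilon))$ such that every query $e$ avoiding $E$ has an observable $\Psi_e$ with
$$\mathbb E_M|\Psi_e-\mu_e|+\mathbb E_{M'}|\Psi_e-\mu_e|\le\varepsilon .$$

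The proof has three steps. A small pool of treatments yields a treatment bridge $q_e\approx1/\pi_e$ with error $O(\alpha)$. A few outcomes, weighted by such bridges, yield an outcome bridge $h_e\approx\mu_e$ with error $O(\beta)$. Their doubly robust combination has error $O(\alpha\beta)$.

If $M$ and $M'$ are equivalent, then $\mathbb E_M\Psi_e=\mathbb E_{M'}\Psi_e$. The triangle inequality gives the main result.

**Theorem 4.2.** For every $\varepsilon\in(0,1/2]$ with $\varepsilon\ge C_0\alpha\beta$,
$$N(\mathcal M(r,d,\alpha,\beta),\varepsilon)\le C\,r\,\big(d+\log(1/\varepsilon)\big).$$

For example, take an admixture model, so that $\alpha=0$ and $\beta=1$. After $m\ge Crd$ treatments are set aside, two equivalent models agree on all remaining queries to within $e^{-cm/r}$, however ancestry acts on the outcomes. By Example 3.4, the set $E$ cannot be chosen from the observed law alone.

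### 4.2 Optimality

**Theorem 4.3.** The following bounds hold even for binary treatments and conditionally independent binary outcomes.

(i) For $r\ge3$ and $0<\varepsilon\le1/400$,
$$N(\mathcal M(r,d,0,0),\varepsilon)\ge c\,r\min\{d+\log(1/\varepsilon),\ \varepsilon^{-2}\}.$$

(ii) If $\varepsilon<\alpha\beta/4$, then $N(\mathcal M(1,1,\alpha,\beta),\varepsilon)=\infty$.

Part (i) matches Thm. 4.2 whenever $\varepsilon\lesssim d^{-1/2}$. Part (ii) shows that $\alpha\beta$ is the exact order of the attainable accuracy. Structure on the outcome side therefore multiplies the benefit of structure on the treatment side.

The other branch of the minimum is also sharp, and ordinary adjustment for the remaining treatments attains it.

**Proposition 4.4 (Arbitrary graphs).** For finite dose sets, any $d$, and $\varepsilon\in(0,1/2]$ with $\varepsilon\ge C\alpha$, we have $N(\mathcal M(r,d,\alpha,1),\varepsilon)\le Cr/\varepsilon^2$.

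For finite dose sets, $r\ge3$, $0<\varepsilon\le1/400$ and $\varepsilon\ge C\alpha$, the three results combine to give
$$N(\mathcal M(r,d,\alpha,\beta),\varepsilon)\asymp r\min\{d+\log(1/\varepsilon),\ \varepsilon^{-2}\}.$$

### 4.3 Smooth confounders

Approximate rank remains the right measure of complexity inside each kernel class. Let $K$ be a measurable kernel on $\mathcal U$ with $K(u,u)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$.

Let $\mathcal M_K(d)$ consist of the models with $U\in\mathcal U$ that satisfy Assumptions 3.1 and 3.2, and in which each $\pi_{i,a}$ and $\mu_e$ is almost surely a constant plus an element of the unit ball of $\mathcal H$. The law of $U$ is arbitrary.

Define the *effective dimension* $r_K(\varepsilon)$ as the largest number, over all laws of $U$, of eigenvalues of $\Sigma=\mathbb E[K(U,\cdot)\otimes K(U,\cdot)]$ that exceed $\varepsilon$.

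**Theorem 4.5.** For every such kernel and $0<\varepsilon\le1/(2C_0)$,
$$N(\mathcal M_K(d),\varepsilon/64)\ge\lfloor r_K(\varepsilon)/2\rfloor,\qquad N(\mathcal M_K(d),C_0\varepsilon)\le C\,(r_K(\varepsilon)+1)\,(d+\log(1/\varepsilon)).$$

For the Sobolev space of order $\sigma>\kappa/2$ on $[0,1]^\kappa$, one has $r_K(\varepsilon)\asymp\varepsilon^{-\kappa/(2\sigma)}$ (Birman & Solomyak, 1967). For fixed $d$, the corruption number is thus $\varepsilon^{-\kappa/(2\sigma)}$ up to one logarithm. For a Gaussian kernel on the cube, truncating its Taylor series gives $r_K(\varepsilon)=O(\log^\kappa(1/\varepsilon))$, so the corruption number is polylogarithmic.

## 5 Estimation

Suppose that the dose sets are finite and that we have $n\ge2$ i.i.d. samples. The bridges of Lemma 4.1 have controlled coefficients however weak the proxies are, and this makes estimation possible.

Put $R=\lceil\eta^{-1}\log(C_0/\varepsilon)\rceil$ and $g=\lceil256/\eta^2\rceil$. For $z\in\mathbb R^R$, define
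$$F(z)=(R+1)\int_0^1\prod_{t=1}^R(1-xz_t)\,dx, \tag{2}$$
and let $\bar F$ be $F$ clipped to $[-2/\eta,2/\eta]$. On binary inputs, $F$ is the classical estimator $(R+1)/(1+\sum_tz_t)$ of an inverse probability.

Let $\Phi$ be the class of statistics
$$\phi=Y_j\,1\{\mathbf A_T=\mathbf b_T\}\prod_{v=1}^{v_0}\bar F(Z^v_1,\dots,Z^v_R),\qquad |T|\le2s,\quad v_0\le2s. \tag{3}$$
Here each $Z^v_t$ is a linear combination of at most $4rg$ dose indicators $1\{A_l=b\}$, with coefficients in $[-1,1]$.

Choose $\hat M\in\mathcal M(r,d,\alpha,\beta)$ to minimize $\sup_{\phi\in\Phi}|\mathbb E_{\hat M}\phi-\mathbb E_n\phi|$ to within $1/n$, where $\mathbb E_n$ is the sample mean. Set $\hat\theta_e=\theta_e(\hat M)$.

**Theorem 5.1.** Let $\max\{C_0\alpha\beta,1/n\}\le\varepsilon\le1/2$ and $\delta\in(0,1)$. Under every $M\in\mathcal M(r,d,\alpha,\beta)$, with probability at least $1-\delta$, there is a set $E$ of at most $Cr(d+\log(1/\varepsilon))$ treatments such that
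$$|\hat\theta_e-\theta_e|\le\Delta_n:=\varepsilon+C\,r\sqrt{\frac{\log^3(nIJ/\delta)}{n}}$$
for all queries avoiding $E$.

For admixture models and Gaussian kernels, this is the parametric rate up to logarithms. For fixed $d$, the number of exceptions is then polylogarithmic in $n$.

The order of the number of exceptions cannot be reduced when $\varepsilon\lesssim d^{-1/2}$. Suppose an estimator is $\varepsilon$-accurate outside $m$ treatments with probability above $1/2$ under every model. For two equivalent models, it is then accurate for both on some sample. Hence $N(\mathcal M,2\varepsilon)\le2m$, and Thm. 4.3 applies.

**Remark 5.2 (Causal discovery).** Report $A_i\to Y_j$ when the estimates for two doses of $A_i$ differ by more than $2\Delta_n$. On the event of Thm. 5.1, no false edge leaves a treatment outside $E$. Every edge from such a treatment with a dose contrast above $4\Delta_n$ is found.

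## 6 Conclusions and Discussions

With multiple treatments and outcomes, completeness is unnecessary for all but a bounded number of treatments. We have determined the order of this number in terms of the rank of the confounding, the degree of the graph and the target accuracy.

**Limitation and Future Works.** The results do not certify a prespecified effect, and Example 3.4 shows that this is unavoidable. They rely on conditional independence of the treatments and on uniform positivity. The estimator requires finite dose sets, and we have no polynomial-time implementation. We do not know whether the factor $r$ in $\Delta_n$ is necessary. For Lipschitz classes, which are not kernel classes, we obtain only an upper bound.

# Appendix

## A Preliminaries

### A.1 Selecting proxies

**Lemma A.1.** Let $(x_c)_{c\in\mathcal C}$ be a bounded family in a Hilbert space $H$. Suppose that every $x_c$ is within $\gamma>0$ of a fixed subspace of dimension at most $\rho$, where $\rho\ge1$. Give each index a label. Then there is a set $B$ of at most $2\rho$ indices with distinct labels such that every $c$ whose label does not occur in $B$ has weights $w\in\mathbb R^B$ with
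$$\|w\|_2\le4,\qquad\Big\|x_c-\sum_{b\in B}w_bx_b\Big\|\le4\gamma .$$

We call $B$ a *spanner*.

*Proof.* If there are fewer than $2\rho$ labels, take one index per label, and there is nothing to prove.

Otherwise let $y_c=(x_c/\gamma,\mathbf e_c)\in H\oplus\ell^2(\mathcal C)$, where $\mathbf e_c$ is a unit coordinate vector. Each $y_c$ is within $\sqrt2$ of a fixed subspace of dimension at most $\rho$. Among sets of $2\rho$ indices with distinct labels, the Gram determinants of the $y_c$ are bounded and at least $1$. Choose $B$ whose determinant is at least half their supremum.

Projecting onto the subspace and its complement splits the Gram matrix of $B$ as $G=G_1+G_2$. Both parts are positive semidefinite, $\operatorname{rank}G_1\le\rho$, and $\operatorname{tr}G_2\le4\rho$. Take orthonormal vectors $v_1,\dots,v_\rho\in\ker G_1$. Then $\sum_tv_t^\top Gv_t\le4\rho$, and two uses of Cauchy–Schwarz give
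$$\operatorname{tr}G^{-1}\ge\sum_tv_t^\top G^{-1}v_t\ge\sum_t\frac1{v_t^\top Gv_t}\ge\frac\rho4 .$$
So some $b_0\in B$ has $(G^{-1})_{b_0b_0}\ge1/8$. Equivalently, $\operatorname{dist}^2(y_{b_0},W)\le8$, where $W$ is the span of the other selected vectors.

Replacing $b_0$ by $c$ keeps the labels distinct. It multiplies the determinant by $\operatorname{dist}^2(y_c,W)/\operatorname{dist}^2(y_{b_0},W)$, and this ratio is at most $2$ by the choice of $B$. Thus $\operatorname{dist}^2(y_c,W)\le16$. Hence some $w$ satisfies
$$\gamma^{-2}\Big\|x_c-\sum_bw_bx_b\Big\|^2+1+\|w\|_2^2\le16.\qquad\square$$

### A.2 Inverting a propensity score

**Lemma A.2.** Let $p\in[\eta,1]$. Let $Z_1,\dots,Z_R$ be independent with means $z_t$, and let each $Z_t-z_t$ be sub-Gaussian with variance proxy $(\eta/8)^2$. With $\Delta=R^{-1}\sum_t|z_t-p|$,
$$|\mathbb E\bar F(Z)-1/p|\le24\Delta/\eta^2+3e^{-\eta R}/\eta .$$

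*Proof.* The left side is at most $3/\eta$, so we may assume $\Delta\le\eta/8$. Then $R^{-1}\sum_t|1-z_t|\le1-7\eta/8$. The convex set
$$\mathcal Z=\Big\{y\in\mathbb R^R:R^{-1}\sum_t|1-y_t|\le1-\eta/2\Big\}$$
therefore contains both $z$ and $(p,\dots,p)$.

*Bounds on $\mathcal Z$.* For $x\in[0,1]$ we have $|1-xy_t|\le1-x+x|1-y_t|$. For $y\in\mathcal Z$, the AM–GM inequality gives
$$|F(y)|\le(R+1)\int_0^1(1-x\eta/2)^R\,dx\le2/\eta .$$
So $\bar F=F$ on $\mathcal Z$. The inequality $1+v\le e^v$ gives $\prod_{t'\ne t}|1-xy_{t'}|\le e^{1-x\eta R/2}$, and hence
$$|\partial_tF(y)|\le e(R+1)\int_0^\infty xe^{-x\eta R/2}dx\le\frac{22}{\eta^2R}.$$

*The unclipped mean.* Since $F$ is affine in each argument, independence gives $\mathbb EF(Z)=F(z)$. Also $F(p,\dots,p)=(1-(1-p)^{R+1})/p$. Integrating the derivative bound along the segment from $(p,\dots,p)$ to $z$ yields
$$|\mathbb EF(Z)-1/p|\le22\Delta/\eta^2+e^{-\eta R}/\eta .$$

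*The cost of clipping.* We have $\|1-xZ_t\|_{L^2}\le1-x+x(|1-z_t|+\eta/8)$. Independence, Minkowski's inequality and AM–GM give $\|F(Z)\|_{L^2}\le2/\eta$, as above.

If $Z\notin\mathcal Z$, then $\sum_t|Z_t-z_t|>3\eta R/8$. A union bound over the $2^R$ sign patterns shows that this has probability at most $2^Re^{-9R/2}\le e^{-2R}$. By Cauchy–Schwarz,
$$\mathbb E|F(Z)-\bar F(Z)|\le\mathbb E\big[|F(Z)|\,1\{Z\notin\mathcal Z\}\big]\le2e^{-R}/\eta .$$
Adding the last two displays proves the lemma. $\square$

## B Identification

### B.1 Proof of Lemma 4.1

Increase $\beta$ toward $1$, and then $\alpha$ if needed, until $C_0\alpha\beta=\varepsilon$. Both models remain in the class, and $0<\alpha\le\beta\le1$. With $R$ and $g$ as in Sec. 5, we have $e^{-\eta R}\le\alpha\beta\le\alpha$.

**A common latent space.** Take the disjoint union of the two latent spaces, with the measure $\nu$ that gives weight $1/2$ to each latent law. Regard $\pi_{i,a}$ and $\mu_e$ as functions on this union, defined by $M$ on one part and by $M'$ on the other. Write $\|\cdot\|$ for the norm of $L^2(\nu)$.

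The direct sum $\bar V$ of the two subspaces from Assumption 3.3 has dimension at most $2r$. Every $\pi_{i,a}$ is within $\alpha$ of $\bar V$, and every $\mu_e$ is within $\beta$ of $\bar V$.

**Pools.** Given a set of available treatments, apply Lemma A.1 to their functions $\pi_{i,a}$, with label $i$. Remove the selected treatments and repeat, $L$ times in all. We call the result a *pool of length $L$*.

A pool has at most $4rL$ treatments, and each treatment $l$ in it has one selected dose $b_l$. If $i$ is available and not in the pool, then each of the $L$ spanners approximates each $\pi_{i,a}$ to within $4\alpha$, with weights of Euclidean norm at most $4$.

**Step 1: treatment bridges.** Take a pool of length $L=sgR+2d$. Let $e=(S,\mathbf a_S,j)$ be a query whose treatments are available and not in the pool. The spanners use disjoint sets of treatments, so at most $2d$ of them meet $P(j)$. Discard those. Give each $i\in S$ its own $R$ groups of $g$ remaining spanners. Let $T_e$ be the set of treatments used. It is disjoint from $S\cup P(j)$.

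For fixed $u$, let $(D_l)_{l\in T_e}$ be independent Bernoulli variables with means $\pi_{l,b_l}(u)$. These are auxiliary variables, used only to define a polynomial. Let $Z^i_t$ be the average, over the $t$-th group of $i$, of the sums $\sum_lw_lD_l$ formed with the weights that approximate $\pi_{i,a_i}$.

The variables $Z^i_t$ are independent. The coefficients of each have squared norm at most $16/g$. By Hoeffding's lemma, its variance proxy is at most $4/g\le(\eta/8)^2$. Its mean, as a function of $u$, is within $4\alpha$ of $\pi_{i,a_i}$ in $L^2(\nu)$.

Apply Lemma A.2 at each $u$ and take norms:
$$\big\|\mathbb E_D\bar F(Z^i)-1/\pi_{i,a_i}\big\|\le96\alpha/\eta^2+3\alpha/\eta\le99\alpha/\eta^2 .$$
Define
$$Q_e(D)=\prod_{i\in S}\bar F(Z^i),\qquad q_e(u)=\mathbb E_DQ_e(D)=\prod_{i\in S}\mathbb E_D\bar F(Z^i).$$
All factors are bounded by $2/\eta$, so telescoping gives
$$|q_e|\le(2/\eta)^s,\qquad\|1-\pi_eq_e\|\le\|q_e-1/\pi_e\|\le C_1\alpha. \tag{4}$$

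As the expectation of a function of independent Bernoulli variables, $q_e$ is a linear combination of products $\prod_{l\in T}\pi_{l,b_l}$ with $T\subseteq T_e$. Its coefficients do not depend on $u$, so they are the same in both models.

**Step 2: outcome bridges.** Apply Step 1 with all treatments available. Call the pool $E_1$, and denote the resulting objects by $q^1_e,Q^1_e,T^1_e$. For queries avoiding $E_1$, put
$$\tilde\mu_e=\pi_e\mu_eq^1_e .$$
By (4), this family is bounded and $\|\tilde\mu_e-\mu_e\|\le C_1\alpha$. Every member is therefore within $(1+C_1)\beta$ of $\bar V$.

Apply Lemma A.1 to this family, giving each query its own label. We obtain queries $e_k=(S_k,\mathbf a^k,j_k)$ for $k=1,\dots,m$, with $m\le4r$. Every query $e$ avoiding $E_1$ then has weights $w$ with
$$h_e=\sum_kw_k\tilde\mu_{e_k},\qquad\|w\|_2\le4,\qquad\|h_e-\mu_e\|\le5(1+C_1)\beta. \tag{5}$$
For a selected query, take $w$ to be a unit coordinate vector. Let $E_2=\bigcup_k(S_k\cup P(j_k))$.

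**Step 3: combination.** Apply Step 1 again, with only the treatments outside $E_1\cup E_2$ available. Call this pool $E_3$, and write $q_e,Q_e,T_e$ for its objects. Let $E=E_1\cup E_2\cup E_3$. Then
$$|E|\le8r(sgR+2d)+4r(s+2d)\le Cr(d+\log(1/\varepsilon)).$$

For a query $e$ avoiding $E$, define
$$\Psi_e=h_e+q_e\pi_e\mu_e-q_e\pi_eh_e. \tag{6}$$
The first two terms are observable by Step 1. The third is a linear combination of the functions $(\pi_{e_k}\mu_{e_k})\,q^1_{e_k}\,q_e\,\pi_e$. The last three factors involve the treatment sets $T^1_{e_k}\subseteq E_1$, $T_e\subseteq E_3$ and $S$. These sets are pairwise disjoint, and each is disjoint from $S_k\cup P(j_k)$. Expanding gives products of the form (1), so $\Psi_e$ is observable.

Finally,
$$\Psi_e-\mu_e=(1-\pi_eq_e)(h_e-\mu_e).$$
By (4), (5) and Cauchy–Schwarz,
$$\mathbb E_M|\Psi_e-\mu_e|+\mathbb E_{M'}|\Psi_e-\mu_e|=2\|\Psi_e-\mu_e\|_{L^1(\nu)}\le10C_1(1+C_1)\alpha\beta=\varepsilon .$$
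This proves Lemma 4.1, and with it Thm. 4.2. $\square$

### B.2 Proof of Theorem 4.3

Suppose two equivalent models differ by more than $\varepsilon$ on $\mathbb E[Y_j\mid\mathrm{do}(A_i=1)]$ for some $j$. Then every admissible set $E$ contains $i$. It suffices to construct many such treatments.

For $p\in[1/4,3/4]$, a *$p$-pair* consists of $A\sim\mathrm{Bernoulli}(p)$ and $Y=A\xi$, where $\xi\sim\mathrm{Bernoulli}(1/(4p))$ is independent of $A$. The values $(0,0),(1,0),(1,1)$ of $(A,Y)$ have probabilities $1-p$, $p-1/4$ and $1/4$, which are affine in $p$.

Consequently, the joint law of conditionally independent $p_i(U)$-pairs depends only on the moments $\mathbb E\prod_{i\in T}p_i(U)$. Every $\mu_e$ equals $0$, $1/4$ or some $1/(4p_i)$, and
$$\mathbb E[Y_i\mid\mathrm{do}(A_i=1)]=\mathbb E[1/(4p_i(U))].$$

**The term $r\log(1/\varepsilon)$.** Let $L=\lfloor\log_{11}(1/(2\varepsilon))\rfloor-1$, which is at least $1$. Put $h=1/(2L+2)$ and $u_t=1/4+th$ for $0\le t\le L+1$. The weights $2^{-L}\binom{L+1}t$ define one probability law on the $u_t$ with $t$ even and another on the $u_t$ with $t$ odd.

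These laws have the same moments up to order $L$, since differences of order $L+1$ annihilate polynomials of degree $L$. Their means of $1/(4u)$ differ by
$$\frac{2^{-L}}4\sum_t\binom{L+1}t\frac{(-1)^t}{u_t}=\frac{2^{-L}}4\cdot\frac{(L+1)!\,h^{L+1}}{\prod_tu_t}\ge\tfrac12(4e)^{-(L+1)}>\varepsilon .$$

Let $U$ have $\lfloor(r-1)/2\rfloor$ independent coordinates $U_k$, with the even law in $M$ and the odd law in $M'$. Attach $L$ pairs with parameter $U_k$ to each coordinate. The two models are equivalent. They satisfy Assumption 3.3 exactly, with $V$ spanned by $1$ and all $U_k$ and $1/U_k$. They differ by more than $\varepsilon$ on $\lfloor(r-1)/2\rfloor L\ge cr\log(1/\varepsilon)$ treatments.

**The term $r\min\{d,\varepsilon^{-2}\}$.** Let $m=\min\{d,\lfloor(400\varepsilon)^{-2}\rfloor\}\ge1$. Put $b=1/(2\sqrt m)$ and $\lambda=\log\frac{1+b}{1-b}$, so that $2b\le\lambda\le3b$.

Take $r-1$ independent blocks. Block $k$ has a fair sign $U_k$, one outcome $Y_k$, and $m$ treatments with $\mathbb P(A_i=1\mid U)=(1+bU_k)/2$.

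In $M'$, set $Y_k=1\{U_k=1\}$. In $M$, draw $Y_k$ with fresh randomness and success probability $\Lambda(\lambda\sum_i(2A_i-1))$, where $\Lambda$ is the logistic function and the sum is over the block. This probability equals $\mathbb P(U_k=1\mid\mathbf A)$, so the models are equivalent. Both satisfy Assumption 3.3 exactly, with $V$ spanned by $1$ and the $U_k$.

Every query has answer $1/2$ in $M'$. In $M$, fix $i$ and let $X$ be the sum of $2A_l-1$ over the other treatments of its block. Since $X$ is symmetric,
$$\mathbb E[Y_k\mid\mathrm{do}(A_i=1)]-\tfrac12=\tfrac12\,\mathbb E\big[\Lambda(\lambda(X+1))-\Lambda(\lambda(X-1))\big].$$
We have $\mathbb EX^2\le m+m^2b^2=5m/4$, so $|X|\le2\sqrt m$ with probability at least $1/2$. On that event both arguments of $\Lambda$ lie in $[-4.5,4.5]$, where $\Lambda'\ge0.01$. The difference is therefore at least $\lambda/200\ge1/(200\sqrt m)>\varepsilon$, for all $(r-1)m$ treatments.

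The larger of the two constructions proves (i).

**Part (ii).** Let $I=J$ be arbitrary, and let $U_1,\dots,U_I$ be independent fair signs. In $M$ there are no edges, and
$$\mathbb P(A_i=1\mid U)=\tfrac12+\tfrac{\alpha U_i}4,\qquad\mathbb P(Y_i=1\mid\mathbf A,U)=\tfrac12+\tfrac{\beta U_i}2 .$$
In $M'$ there is no confounder, the $A_i$ are fair coins, and $\mathbb P(Y_i=1\mid\mathbf A)=\frac12+(2A_i-1)\alpha\beta/4$.

In $M$ we have $\mathbb E[U_i\mid A_i]=(2A_i-1)\alpha/2$, so the models are equivalent. Both satisfy Assumption 3.3 with $V$ the constants. They differ by $\alpha\beta/4$ on all $I$ treatments. $\square$

### B.3 Proof of Proposition 4.4

Increase $\alpha$ to $\varepsilon/C$. On the common latent space of B.1, take a pool $E$ of length $L=\lceil\alpha^{-2}\rceil$. Then $|E|=O(r/\varepsilon^2)$.

Let $e=(S,\mathbf a_S,j)$ avoid $E$. For $i\in S$, average the sums $\sum_lw_l1\{A_l=b_l\}$ over the $L$ spanners, and clip the result to $[0,1]$. Before clipping, the conditional variance given $U$ is at most $4/L$. Under the equal mixture of the two models, the statistic is therefore within $4\alpha+2/\sqrt L\le6\alpha$ of $\pi_{i,a_i}(U)$ in $L^2$.

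The product of these statistics over $i\in S$ is a function of $\mathbf A_{-S}$. In each model it is within $6\sqrt2\,s\alpha$ of $\pi_e(U)$ in $L^2$. The same bound holds for the best approximation by a function of $\mathbf A_{-S}$, which is
$$\bar\pi=\mathbb E[\pi_e(U)\mid\mathbf A_{-S}]=\mathbb P(\mathbf A_S=\mathbf a_S\mid\mathbf A_{-S})\ge\eta^s .$$
The observed law determines
$$\mathbb E\big[Y_j1\{\mathbf A_S=\mathbf a_S\}/\bar\pi\big]=\mathbb E\big[f_j(\mathbf a_S,\mathbf A_{-S},U)\,\pi_e(U)/\bar\pi\big].$$
In each model this differs from $\theta_e$ by at most $6\sqrt2\,s\alpha/\eta^s$, which is at most $\varepsilon/2$ for $C$ large enough. $\square$

### B.4 Proof of Theorem 4.5

**Upper bound.** Let $f$ lie in the unit ball of $\mathcal H$. Subtract its projection onto the eigenvectors of $\Sigma$ with eigenvalue above $\varepsilon$. The remainder $f_0$ satisfies $\mathbb Ef_0(U)^2=\langle f_0,\Sigma f_0\rangle\le\varepsilon$. After adding the constants, Assumption 3.3 holds with $r=r_K(\varepsilon)+1$ and $\alpha=\beta=\sqrt\varepsilon$. Apply Thm. 4.2.

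**Lower bound.** Let $m=\lfloor r_K(\varepsilon)/2\rfloor$, which we may assume is at least $1$. Fix a law of $U$ attaining $r_K(\varepsilon)$. Since $\operatorname{tr}\Sigma\le1$, we have $m\varepsilon\le1/2$.

Choose points $u_0,\dots,u_m$ whose kernel determinant is at least half the supremum over all such choices. The supremum is positive because $\operatorname{rank}\Sigma\ge m+1$. Let $W_i$ be the span of $K(u_l,\cdot)$ for $l\ne i$. Exchanging $u_i$ for any other point shows that
$$\operatorname{dist}^2(K(u_i,\cdot),W_i)\ge\tfrac12\,\mathbb E\operatorname{dist}^2(K(U,\cdot),W_i)\ge\tfrac12\sum_{t>m}\lambda_t(\Sigma)\ge\tfrac{m\varepsilon}2 .$$
The middle inequality holds because $\dim W_i\le m$.

The component of $K(u_i,\cdot)$ orthogonal to $W_i$, normalized to unit norm, vanishes at the other points and is at least $\sqrt{m\varepsilon/2}$ at $u_i$. Put $a=\sqrt{m\varepsilon/32}\le1/8$. On $\{u_0,\dots,u_m\}$, every function $t\,1\{u=u_i\}$ with $|t|\le2a$ is then the restriction of an element of the unit ball.

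Use $m$ conditionally independent $p_i(U)$-pairs, in two ways.

- In $M$, each of $u_1,\dots,u_m$ has probability $1/m$, and $p_i=\frac12+a1\{U=u_i\}$.
- In $M'$, each of them has probability $1/(2m)$, the point $u_0$ has probability $1/2$, and $p_i=\frac12+2a1\{U=u_i\}$.

In both models $p_i-\frac12$ has mean $a/m$, and products of two or more of these variables vanish. The models are therefore equivalent.

Let $\varphi(x)=1/(2+4x)$, so that $1/(4p_i)=\varphi(p_i-\frac12)$. On $[0,1/4]$ we have $|\varphi'|\le1$ and $\varphi''>1$. The first bound shows that both models lie in $\mathcal M_K(d)$. The second shows that, for every $i$, their values of $\mathbb E[Y_i\mid\mathrm{do}(A_i=1)]$ differ by
$$\frac{\varphi(2a)-2\varphi(a)+\varphi(0)}{2m}>\frac{a^2}{2m}=\frac\varepsilon{64}.\qquad\square$$

## C Estimation

### C.1 Proof of Theorem 5.1

Write $\ell=\log(nIJ/\delta)$. We may assume $r\le n$, since otherwise the claim is trivial. The class $\Phi$ spans a finite-dimensional space, so $\hat M$ can be chosen measurably from a countable set of models.

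**Uniform deviation.** Since $\varepsilon\ge1/n$, we have $R\le C\ell$. A statistic (3) has at most $p=8srgR\le Cr\ell$ real coefficients. Each dose set has at most $1/\eta$ elements. The number of ways to choose the outcome and the dose indicators therefore has logarithm at most $Cp\ell$.

For each such choice, $|Z^v_t|\le4rg$. By (2), the map from coefficients to $\phi$ is Lipschitz in the supremum norms, with constant at most
$$CR(R+1)(1+4rg)^R\le e^{C\ell^2}.$$
So $\Phi$ has a $1/n$-net in supremum norm whose logarithmic size is at most $Cp\ell^2\le Cr\ell^3$.

Every $\phi$ is bounded by $(2/\eta)^{2s}$. Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,
$$\sup_{\phi\in\Phi}|\mathbb E_n\phi-\mathbb E_M\phi|\le C\sqrt{r\ell^3/n}.$$
On this event, the definition of $\hat M$ implies
$$\sup_{\phi\in\Phi}|\mathbb E_{\hat M}\phi-\mathbb E_M\phi|\le C\sqrt{r\ell^3/n}. \tag{7}$$

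**Applying the bridges.** Apply the construction of B.1 to the pair $(M,\hat M)$. Because the doses are finite, the auxiliary variables can be realized as $D_l=1\{A_l=b_l\}$. For $e$ avoiding $E$, put
$$H_e=\sum_kw_kY_{j_k}1\{\mathbf A_{S_k}=\mathbf a^k\}Q^1_{e_k},\qquad\psi_e=H_e+Q_e1\{\mathbf A_S=\mathbf a_S\}(Y_j-H_e).$$
The disjointness established in Step 3 gives $\mathbb E[\psi_e\mid U]=\Psi_e(U)$ in both models.

Moreover, $\psi_e$ is a linear combination of members of $\Phi$. The absolute values of its coefficients sum to at most $1+2\|w\|_1\le1+16\sqrt r$. Lemma 4.1 and (7) now yield
$$|\hat\theta_e-\theta_e|\le\varepsilon+|\mathbb E_{\hat M}\psi_e-\mathbb E_M\psi_e|\le\varepsilon+Cr\sqrt{\ell^3/n}.\qquad\square$$
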